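# The Exact Limit of the $L^2$ Kernel Expectile Regression Estimator for Price Curves with Diffusion Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel expectile regression on a functional predictor has been proposed as a way of reading financial risk from a recent market trajectory. We determine what it estimates when log-price curves are observed continuously, are compared in $L^2$, and follow a one-factor stochastic volatility model. The volatility is a positive nondegenerate diffusion, and the leverage correlation lies in $(-1,1)$. The law of the response depends continuously on the terminal volatility and satisfies a moment condition. At almost every curve, the estimator converges in probability to the conditional expectile associated with *one half* of the true spot variance. This holds for the usual compactly supported kernels and for any bandwidth, possibly data-driven, that tends to zero and retains enough observations. The sample may be independent or strongly mixing at a polynomial rate. Evaluating the estimator at $\sqrt2\,x$ instead of $x$ makes it consistent. The stationary Heston model under Feller's condition is covered.

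*Keywords:* Expectiles, Functional data, Kernel estimator, Inconsistency, Stochastic volatility, Small ball probability.

*MSC:* 62G08, 62G20, 62R10, 60F10, 91G70.

## 1. Introduction

The expectile of order $p\in(0,1)$ of an integrable variable $Y$, due to Newey and Powell [18], is the unique root $t$ of

$$\mathbb E\,\psi_p(Y-t)=0,\qquad \psi_p(y)=p\,y_+-(1-p)\,y_-. \tag{1}$$

For $p\ge1/2$ it is a coherent and elicitable risk measure [22]. Mohammedi, Bouzebda and Laksaci [17] estimate it conditionally on a curve by the kernel method of [11]. They prove consistency and asymptotic normality, and they use one month of market data to assess the risk of the following day. Data-driven numbers of neighbours are treated in [1], and minimax rates for the conditional distribution function in [5]. Risk forecasting from intraday curves is pursued in [6].

The theory of [17] assumes that conditional tail expectations are Hölder continuous functions of the curve. In a stochastic volatility model, however, the past informs us about future risk through the current volatility. The curve determines this volatility exactly, through its quadratic variation, but not continuously. We therefore ask: *what does the kernel expectile estimator converge to when prices have stochastic volatility?*

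Local averaging is known to fail for some laws in infinite dimension. The differentiation theorem fails in Hilbert space [19], and nearest neighbour rules are not universally consistent there [4, 7]; see [13] for regression in metric spaces. These failures are shown on specially constructed examples, whereas consistency holds for several natural Gaussian models [2]. Hall, Marron and Neeman [14] showed that nearest neighbours can favour the less dispersed population when the dimension grows and the sample size is fixed. In lossy coding, a random codeword that matches a source word is known to be atypical of the codebook [21]. The closest probabilistic results give the logarithmic asymptotics of Gaussian small balls with random centres [9, 10], including two Brownian motions with different constant variances in the supremum norm [16]. None of these works identifies the limit of a regression estimator in a diffusion model.

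We identify this limit for the $L^2$ distance and one-factor diffusion volatility, under the hypotheses of Section 2.3. If the curve $x$ has volatility $\varsigma_t$, then its neighbours have volatility close to $\varsigma_t/\sqrt2$. The factor does not depend on the drift, the mean reversion, the volatility of volatility or the leverage. We prove this first in time average, together with the exact logarithmic small ball constant. Risk depends on the volatility at the single time $t=1$, about which a time average says nothing. Our main step is to reach that time, by a succession of large deviation estimates on shrinking terminal intervals.

Section 2 sets out the model, and Section 3 states the results. Section 4 applies them to the Heston model, and Section 5 discusses their limits. The proofs occupy Section 6 and the Appendix.

## 2. Model and estimators

### 2.1. The conditional expectile

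Let $B$ and $W$ be independent Brownian motions. Put $\bar\rho=\sqrt{1-\rho^2}$ and $Z=\rho B+\bar\rho W$. The log-price curve $X=(X_t)_{0\le t\le1}$ and its volatility satisfy

$$dX_t=b(\sigma_t)\,dt+\sigma_t\,dZ_t,\qquad d\sigma_t=a(\sigma_t)\,dt+\xi(\sigma_t)\,dB_t,\qquad X_0=0. \tag{2}$$

The initial value $\sigma_0>0$ is independent of $(B,W)$ and has an arbitrary law.

Given $(X,\sigma)$, the response $Y$ has a law $Q_{\sigma_1}$ that depends only on $\sigma_1$. By the Markov property, every future return is a response of this kind. Let $e_p(s)$ be the $p$-expectile of $Q_s$. Since $\sigma$ is a measurable function of $X$, the conditional expectile at a curve $x$ with volatility $\varsigma$ is

$$\theta(p;x)=e_p(\varsigma_1).$$

### 2.2. Nonparametric estimation of the conditional expectile

Let $(X_i,Y_i)_{i\ge1}$ be a stationary sequence of copies of $(X,Y)$, and let $\|\cdot\|$ be the norm of $L^2[0,1]$. Put $K_i(x)=K(\|X_i-x\|/h_n)$. The estimator $\widehat\theta_n(p;x)$ of [17] is the root $t$ of

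$$\sum_{i=1}^nK_i(x)\,\psi_p(Y_i-t)=0. \tag{3}$$

It is defined arbitrarily if all the weights vanish. We write

$$\mathcal A_h=\{\|X-x\|\le h\},\qquad \phi_x(h)=\mathbb P(\mathcal A_h).$$

### 2.3. Hypotheses and notation

The curve $x$ is fixed, and is extended to $\mathbb R$ by its end values. The letters $c$ and $C$ denote positive constants that may depend on $x$ and on the model.

**(A1)** We have $|\rho|<1$. On $(0,\infty)$, the function $a$ is locally Lipschitz, and $\xi$ is positive and $C^1$. The function $b$ is continuous on $[0,\infty)$. From every starting point, $\sigma$ remains in $(0,\infty)$.

**(A2)** The map $s\mapsto Q_s$ is weakly continuous. The function $M_4(s)=\int y^4Q_s(dy)$ is locally bounded on $(0,\infty)$, and $\mathbb E\exp\{M_4(\sigma_1)^\omega\}<\infty$ for some $\omega>0$.

**(A3)** We have $x_0=0$, and $x$ is Hölder continuous of every order less than $1/2$. There is a continuous function $\varsigma:[0,1]\to(0,\infty)$ such that, as $\delta\downarrow0$,

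$$\frac1{|I|}\int_I\Big\{\frac{(x_{t+\delta}-x_t)^2}{\delta}-\varsigma_t^2\Big\}dt\longrightarrow0$$

uniformly over intervals $I\subset[0,1]$ with $|I|\ge\delta^{2/3}$.

**(A4)** There is a finite signed measure $\nu$ on $(0,1]$ such that $K(u)=\nu([u,1])$ and $|\nu|([u,1])\le CK(u)$ for all $u\ge0$.

**(A5)** The bandwidth $h_n>0$ may depend on the whole sample. In probability, $h_n\to0$ and $\sum_{i\le n}K_i(x)\to\infty$.

Throughout the paper,

$$\sigma^*_t=\varsigma_t/\sqrt2 .$$

**Remark 1.** Under (A1), almost every path of $X$ satisfies (A3) with $\varsigma=\sigma$; see Section 7.1. If $x$ satisfies (A3) and $c>0$, then so does $cx$, with volatility $c\varsigma$.

**Some comments**

- The integrability condition in (A2) holds when $M_4$ is bounded, as conditional moments are in [17].
- Hypothesis (A4) covers every positive $C^1$ kernel on $[0,1]$. It also covers every continuous, nonnegative, nonincreasing kernel on $[0,1]$, such as the quadratic kernel used in [17].
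- For independent data, (A5) holds for deterministic $h_n\to0$ with $n\mathbb EK_1(x)\to\infty$. If $K(1)>0$, it also holds for $k$ nearest neighbours with any random $k$ such that $k\to\infty$ and $k/n\to0$ in probability.

## 3. Main results

The first two statements describe the curves that lie in a small ball around $x$.

**Proposition 1.** *Under (A1) and (A3),*

$$\lim_{h\to0}h^2\log\phi_x(h)=-\frac14\Big(\int_0^1\varsigma_t\,dt\Big)^2. \tag{4}$$

*Moreover, for each $\delta>0$ there is $c>0$ such that, for all small $h$,*

$$\mathbb P\Big(\int_0^1\min\{(\sigma_t-\sigma^*_t)^2,1\}\,dt>\delta\ \Big|\ \mathcal A_h\Big)\le e^{-c/h^2}. \tag{5}$$

**Theorem 1.** *Under (A1) and (A3), for each $\delta>0$ there is $c>0$ such that, for all small $h$,*

$$\mathbb P\big(|\sigma_1-\varsigma_1/\sqrt2|>\delta\ \big|\ \mathcal A_h\big)\le\exp(-c\,h^{-2/3}).$$

**Remark 2.** The factor $\sqrt2$ has a simple explanation. For a path of volatility $s$, the cost per unit time of following $x$ is proportional to

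$$\frac s2+\frac{\varsigma_t^2}{4s}.$$

The first term pays for suppressing the path's own noise. The second pays for steering it along $x$. The sum is smallest at $s=\varsigma_t/\sqrt2$, and moving the volatility to that value has a cost of lower order. Lemmas 2 and 3 make this precise.

### 3.1. Independent case

Here the pairs $(X_i,Y_i)$ are independent.

**Theorem 2.** *Under (A1)–(A5), for every $p\in(0,1)$,*

$$\widehat\theta_n(p;x)\xrightarrow{\ \mathbb P\ }e_p\big(\varsigma_1/\sqrt2\big). \tag{6}$$

**Corollary 1.** *Assume (A1)–(A4).*

1. *If $Y=\sigma_1\varepsilon$ with $\varepsilon$ independent of $(X,\sigma)$, the limit in (6) is $\theta(p;x)/\sqrt2$.*
2. *If $e_p$ is not constant and has a finite limit at $0$, the limit in (6) differs from $\theta(p;x)$ on a set of curves of positive probability.*
3. *If (A5) holds at the curve $\sqrt2\,x$, then $\widehat\theta_n(p;\sqrt2\,x)\to\theta(p;x)$ in probability.*

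These statements do not contradict [17]. They show what happens when its continuity hypothesis is replaced by model (2).

### 3.2. Dependent case

In applications, the curves are consecutive pieces of one price history. Let $\alpha(j)$ be the strong mixing coefficients of $(X_i,Y_i)_{i\ge1}$.

**(C1)** We have $\alpha(j)=O(j^{-q})$ for some $q>2$.

**(C2)** In probability, $h_n\to0$ and $n^{-1/3}\sum_{i\le n}K_i(x)\to\infty$.

**Theorem 3.** *Under (A1)–(A4), (C1) and (C2), the convergence (6) holds. Corollary 1 also holds under (C1), with (C2) in place of (A5).*

### 3.3. Application to confidence intervals

**Corollary 2.** *Assume the hypotheses of Theorem 2 or Theorem 3, and suppose that $e_p(\varsigma_1/\sqrt2)\ne e_p(\varsigma_1)$. Any interval that contains $\widehat\theta_n(p;x)$, and whose length tends to zero in probability, covers $\theta(p;x)$ with probability tending to zero.*

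This applies to the normal interval (23) of [17] for independent data and deterministic $h_n\to0$ with $n\mathbb EK_1(x)\to\infty$. In that interval, the slope estimate is bounded away from zero in probability. The second moment estimate is $O_{\mathbb P}(1)$ by (7) below. The length is therefore $O_{\mathbb P}\{(n\mathbb EK_1(x))^{-1/2}\}$.

## 4. On the impact in financial risk analysis

Consider the stationary Heston model [15]. Its variance $v=\sigma^2$ satisfies

$$dv_t=\varkappa(\bar v-v_t)\,dt+\xi_0\sqrt{v_t}\,dB_t,$$

with positive parameters and Feller's condition $2\varkappa\bar v\ge\xi_0^2$. The drift is $b(s)=b_0-s^2/2$, and $|\rho|<1$. Then (A1) holds with

$$\xi(s)=\frac{\xi_0}2,\qquad a(s)=\frac{4\varkappa\bar v-\xi_0^2}{8s}-\frac{\varkappa s}2 .$$

Let $Y=X_{1+T}-X_1$ be the return over a fixed horizon $T>0$. The characteristic function of $Q_s$ is exponential-affine in $s^2$, and $M_4(s)\le C(1+s^8)$. Since $v_1$ has a gamma law, (A2) holds.

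The variance process is exponentially mixing [12]. By the Markov property, consecutive periods of one price history satisfy (C1). Both Theorems 2 and 3 therefore apply: **the estimator converges to the risk that would prevail if the current variance were $v_1/2$.**

As $s\to\infty$, the law $Q_s$ has mean $-cs^2+O(1)$ and standard deviation $O(s)$. Hence $e_p(s)\neq e_p(s/\sqrt2)$ for large $s$, and the estimator is inconsistent at every level $p$.

To see the size of the error, take instead $Y=\sigma_1\varepsilon$ with $\varepsilon$ standard normal. Following [17, Section 4.2], choose $p$ so that $\theta(p;x)$ is the conditional 1% quantile. The response falls below the limit of the estimator with probability $\Phi(-2.326/\sqrt2)\approx0.05$. Asymptotically, a nominal 99% value at risk is thus a 95% value at risk.

## 5. Conclusion and perspectives

In model (2), the asymptotic error of the $L^2$ kernel estimator is a dilation of the volatility by $1/\sqrt2$. No bandwidth rule satisfying (A5) removes it, and dilating the curve does.

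The results are asymptotic. By (4), $h^{-2}$ is of order $\log(n/k)$ when the ball contains $k$ observations, so slow convergence should be expected. In practice, a local realized variance is a more natural predictor than the dilated curve.

We have not treated the finite-dimensional PCA semi-metric on daily returns used in the data example of [17]. Rough volatility, jumps and the fluctuations around the limit (6) are also left open.

## 6. Demonstration of asymptotic results

We first deduce the statistical statements from Proposition 1 and Theorem 1.

**Proof of Theorems 2 and 3.** Fix $\delta\in(0,\sigma_1^*)$. Split according to whether $|\sigma_1-\sigma_1^*|\le\delta$ and whether $M_4(\sigma_1)\le h^{-3/\omega}$. For small $h$, Theorem 1 and (A2) give

$$\mathbb E[Y^4\mid\mathcal A_h]\le C+h^{-3/\omega}e^{-ch^{-2/3}}+Ce^{-h^{-3}/2}/\phi_x(h).$$

By (4) and $\mathbb EY^4<\infty$, it follows that

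$$\sup_{h>0}\mathbb E[Y^4\mid\mathcal A_h]<\infty. \tag{7}$$

By Theorem 1, the law of $Y$ given $\mathcal A_h$ converges weakly to $Q_{\sigma_1^*}$. Fix $t$, and let $f(y)$ be one of $1$, $(y-t)_+$ and $(y-t)_-$. Then

$$\mathbb E[f(Y)\mid\mathcal A_h]\to z_f:=\int f\,dQ_{\sigma_1^*}.$$

Put $S_f(r)=\sum_{i\le n}f(Y_i)\mathbb 1\{\|X_i-x\|\le r\}$. Let $k_n=1$ in the independent case and $k_n=n^{1/3}$ in the dependent case. We claim that, for each $\eta>0$,

$$\sup_{r>0}\big\{|S_f(r)-\mathbb ES_f(r)|-\eta\,n\phi_x(r)\big\}_+=O_{\mathbb P}(k_n). \tag{8}$$

Given $(\sigma_0,B)$, the curve $X$ is a nondegenerate Gaussian vector, so $\phi_x$ is continuous. Choose radii $r_j$ with $\phi_x(r_j)=(1+\eta)^{-j}$, where $r_0=\infty$.

By (7), $\operatorname{Var}S_f(r)\le Cn\phi_x(r)$ in the independent case. Under (C1), Davydov's inequality gives $\operatorname{Var}S_f(r)\le Cn\phi_x(r)^{1/2}$. Let $L\ge1$, and sum Chebyshev's inequality over $j$. Outside an event of probability at most $C_\eta/L$,

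$$|S_f(r_j)-\mathbb ES_f(r_j)|\le\eta\,n\phi_x(r_j)\quad\text{whenever }n\phi_x(r_j)\ge Lk_n .$$

Hölder's inequality and (7) give $\mathbb ES_f(r_{j-1})-\mathbb ES_f(r_j)\le C\eta^{3/4}n\phi_x(r_j)$ for $\eta\le1$. Since $S_f$ is monotone, the bound extends between these radii with $C\eta^{3/4}$ in place of $\eta$. Below the smallest of them, $S_f$ and $\mathbb ES_f$ are at most $CLk_n$. As $\eta$ is arbitrary, (8) follows.

Apply (8) to $f$ and to $1$. For each $\eta>0$, we obtain $r_\eta>0$ such that

$$|S_f(r)-z_fS_1(r)|\le\eta S_1(r)+O_{\mathbb P}(k_n)$$

uniformly in $r\le r_\eta$. Take $r=sh_n$ and integrate with respect to $|\nu|(ds)$. By (A4), with probability tending to one,

$$\Big|\sum_iK_i(x)\{f(Y_i)-z_f\}\Big|\le C\eta\sum_iK_i(x)+O_{\mathbb P}(k_n).$$

Hence the left side of (3), divided by $\sum_iK_i(x)$, converges in probability to $\int\psi_p(y-t)Q_{\sigma_1^*}(dy)$. Both functions are strictly decreasing in $t$. Taking $t=e_p(\sigma_1^*)\pm\epsilon$ proves (6). □

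**Proof of Corollaries 1 and 2.** Part 1 is the homogeneity of expectiles. Part 3 is (6) at the curve $\sqrt2x$, which satisfies (A3) by Remark 1.

For part 2, the function $e_p$ is continuous by (A2), and $\sigma_1$ has full support in $(0,\infty)$ by (A1). If the two values agreed almost surely, we would have $e_p(s)=e_p(s/\sqrt2)$ for all $s$. Iterating would give $e_p(s)=e_p(0+)$ for all $s$, a contradiction.

Corollary 2 is immediate from (6). □

**Notation and lemmas.** For an interval $I\subset[0,1]$, put

$$D=X-x,\qquad \Delta=\min(|\sigma-\sigma^*|,1),\qquad H(I)=\int_ID^2,\qquad J(I)=\int_I\sigma^*.$$

Write $J_t=J([t,1])$, so that $J_t\asymp1-t$. Fix a compact interval $\mathcal C\subset(0,\infty)$ that contains $[\frac12\min\sigma^*,2\max\sigma^*]$ and satisfies $\mathbb P(\sigma_0\in\mathcal C)>0$.

Let $\mathbb P_t$ be the law of (2) started at time $t$ from an arbitrary deterministic state $(X_t,\sigma_t)$. Asymptotic statements refer to $\lambda\to\infty$. They are uniform in the interval and in the starting state, within the stated restrictions.

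**Lemma 1.** *Let $g$ be measurable with $|g(r)|\le e^{-|r|}$, and put*

$$f_\mu(t)=\int_{\mathbb R} g(r)(x_{t+r/\mu}-x_t)\,dr.$$

*As $\mu\to\infty$, we have $\sup|f_\mu|=O(\mu^{-0.49})$ and, uniformly over $|I|\ge\mu^{-5/8}$,*

$$\mu\int_If_\mu^2=(c_g+o(1))\int_I\varsigma^2 .$$

*Here $c_g=1/2$ for $g(r)=e^{-r}\mathbb 1_{r>0}$. For $g(r)=\frac12e^{-|r|}$ and for $g(r)=\frac12\operatorname{sgn}(r)e^{-|r|}$, we have $c_g=1/4$.*

**Lemma 2.** *There is $c_0>0$ with the following property. For each $\eta>0$ there is $\kappa\in(0,1]$ such that, for large $\lambda$ and $I=[t,t+l]$ with $\lambda^{-3/5}\le l\le\kappa\lambda^{-1/2}$,*

$$\mathbb E_t\exp\Big\{-\frac{\lambda^2}2H(I)+c_0\lambda l\sup_I\Delta^2\Big\}\le e^{-\lambda J(I)+\eta\lambda l}. \tag{9}$$

*Consequently, for every $I=[t,t+l]$ with $l\ge\lambda^{-3/5}$,*

$$\mathbb E_t\exp\Big\{-\frac{\lambda^2}2H(I)+c_0\lambda\int_I\Delta^2\Big\}\le e^{-\lambda J(I)+o(\lambda l)}. \tag{10}$$

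**Lemma 3.** *There is $C_0$ with the following property. Fix $\epsilon\in(0,\max\mathcal C]$. If $1-t\ge\lambda^{-1/2}$, $\sigma_t\in\mathcal C$, $|\sigma_t-\sigma_t^*|\le\epsilon$ and $|D_t|\le\lambda^{-1/3}$, then*

$$\mathbb P_t\big(H([t,1])\le J_t/\lambda\big)\ge\exp\Big\{-\frac{\lambda J_t}2-C_0\epsilon\sqrt\lambda-o(\lambda J_t)\Big\}.$$

The last lemma concerns the following *step*, defined for $\epsilon\in(0,1)$ and a pair $(t,\lambda)$ with $\lambda J_t^2\ge1$. Put

$$\mathcal A=\{H([t,1])\le J_t/\lambda\},\qquad y_r=J_t/\lambda-H([t,r]).$$

Thus $y_r$ is the squared distance still available at time $r$. Define $r_1<r_2$ by $J_{r_1}=J_t/2$ and $J_{r_2}=2J_t/5$. Let $t'$ be the first time $r\in[r_1,r_2]$ at which

$$\Delta_r\le\epsilon\quad\text{and}\quad|D_r|\le(2\lambda)^{-1/3}.$$

The step *succeeds* if $t'$ exists and $\lambda y_{t'}/J_{t'}\in[1/2,2]$. In that case, put $\lambda'=J_{t'}/y_{t'}$. Then

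$$\lambda/2\le\lambda'\le2\lambda,\qquad |D_{t'}|\le\lambda'^{-1/3},\qquad \mathcal A=\{H([t',1])\le J_{t'}/\lambda'\}. \tag{11}$$

**Lemma 4.** *There is $c_1=c_1(\epsilon)>0$ such that, for large $\lambda$,*

$$\mathbb P_t(\mathcal A\text{ holds and the step fails})\le e^{-\lambda J_t/2-c_1\lambda J_t}.$$

**Proof of Proposition 1.** Take $\lambda=J_0/h^2$, so that $\mathcal A_h=\{H([0,1])\le J_0/\lambda\}$. For $\delta\ge0$, Markov's inequality and (10) give

$$\mathbb P\Big(\mathcal A_h,\ \int_0^1\Delta^2\ge\delta\Big)\le\exp\{-\lambda J_0/2-c_0\delta\lambda+o(\lambda)\}.$$

Since $D_0=0$, Lemma 3 with $\epsilon=\max\mathcal C$ gives

$$\phi_x(h)\ge\mathbb P(\sigma_0\in\mathcal C)\,e^{-\lambda J_0/2-o(\lambda)}.$$

As $\lambda J_0/2=(\int_0^1\varsigma)^2/(4h^2)$, both (4) and (5) follow. □

**Proof of Theorem 1.** We may assume $\delta<1$. Let $\kappa$ correspond to $\eta=c_0\delta^2/2$ in Lemma 2, and put $c_2=\kappa c_0\delta^2/2$.

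Suppose that $1-t\ge2\lambda^{-1/2}$. Apply (9) on $[1-\kappa\lambda^{-1/2},1]$ and (10) on the rest of $[t,1]$. The Markov property and Markov's inequality give

$$\mathbb P_t\big(H([t,1])\le J_t/\lambda,\ \Delta_1>\delta\big)\le\exp\Big\{-\frac{\lambda J_t}2-c_2\sqrt\lambda+o(\lambda J_t)\Big\}. \tag{12}$$

The gain $c_2\sqrt\lambda$ dominates the error term when $\lambda J_t^2$ is bounded. We reach that range by repeating the step of Lemma 4.

Choose $\epsilon<\min(1,\frac12\min\sigma^*)$ such that $C_0\epsilon\le c_2/3$. Then choose $A$ such that

$$A\ge50\max(1,\max\sigma^*)^2,\qquad c_1(\epsilon)\sqrt A/2\ge C_0\epsilon+1 .$$

Start from $(t_0,\lambda_0)=(0,J_0/h^2)$. As long as $\lambda_kJ_{t_k}^2>A$, perform the step from $(t_k,\lambda_k)$. If it succeeds, call its output $(t_{k+1},\lambda_{k+1})$. The construction ends either in a failure or at a *terminal* index, at which $\lambda_kJ_{t_k}^2\le A$.

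The $t_k$ are stopping times, and $\lambda_k$ is known at time $t_k$. By (11), whenever $t_k$ is reached,

$$\mathcal A_h=\{H([t_k,1])\le J_{t_k}/\lambda_k\}.$$

A successful step multiplies $\lambda J_t^2$ by a factor in $[2/25,1/2]$, and does not decrease $\lambda/J_t$. For small $h$, there are therefore $O(\log(1/h))$ steps, and every index reached satisfies

$$\lambda_kJ_{t_k}^2\ge\frac{2A}{25},\qquad 1-t_k\ge2\lambda_k^{-1/2},\qquad \lambda_k^3=\Big(\frac{\lambda_k}{J_{t_k}}\Big)^2\lambda_kJ_{t_k}^2\ge h^{-4}.$$

In particular, $\sqrt{\lambda_k}\ge h^{-2/3}$, so all the $\lambda_k$ are uniformly large.

By Lemma 4 and (4), the probability given $\mathcal A_h$ of a failure at index $0$ is at most $e^{-c/h^2}$. For $k\ge1$, the state at $t_k$ satisfies the hypotheses of Lemma 3. We use the strong Markov property, with $(\mathcal F_t)$ the natural filtration.

At a nonterminal index, $\lambda_kJ_{t_k}\ge\sqrt{A\lambda_k}$. Lemmas 3 and 4 give

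$$\frac{\mathbb P(\mathcal A_h,\text{ failure at index }k\mid\mathcal F_{t_k})}{\mathbb P(\mathcal A_h\mid\mathcal F_{t_k})}\le e^{-c_1\lambda_kJ_{t_k}/2+C_0\epsilon\sqrt{\lambda_k}}\le e^{-\sqrt{\lambda_k}}.$$

At a terminal index, $\lambda_kJ_{t_k}\le\sqrt{A\lambda_k}$. Lemma 3 and (12) give

$$\frac{\mathbb P(\mathcal A_h,\ \Delta_1>\delta\mid\mathcal F_{t_k})}{\mathbb P(\mathcal A_h\mid\mathcal F_{t_k})}\le e^{-c_2\sqrt{\lambda_k}/2}.$$

Multiply by the denominators, take expectations and sum over $k$. We obtain

$$\mathbb P(\Delta_1>\delta\mid\mathcal A_h)\le C\log(1/h)\,e^{-ch^{-2/3}},$$

which is the assertion after reducing $c$. □

**Proof of Lemma 1.** The first bound follows from Hölder continuity.

Let $\pi$ be the measure $g(r)dr$ minus a point mass of size $\int g$ at the origin. Its total mass is zero, so

$$f_\mu(t)^2=-\frac12\iint(x_{t+r/\mu}-x_{t+r'/\mu})^2\,\pi(dr)\pi(dr').$$

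The region $\max(|r|,|r'|)>\log^2\mu$ contributes less than any power of $1/\mu$. On the remaining region, $\delta=|r-r'|/\mu$ satisfies $\delta^{2/3}\le|I|$ for large $\mu$. Hence (A3) gives, uniformly,

$$\mu\int_I(x_{t+r/\mu}-x_{t+r'/\mu})^2dt=|r-r'|\Big(\int_I\varsigma^2+o(|I|)\Big)+O(\mu^{-0.9}).$$

The last term accounts for translating $I$ by at most $\mu^{-1}\log^2\mu$, and it is $o(|I|)$. Therefore

$$c_g=-\frac12\iint|r-r'|\,\pi(dr)\pi(dr')=\operatorname{Var}\int g(r)\,\mathsf W_r\,dr,$$

where $\mathsf W$ is a two-sided Brownian motion. The stated values follow from $\operatorname{Var}\int_0^\infty e^{-r}\mathsf W_r\,dr=1/2$. □

**Proof of Lemma 2.** Let $\lambda^{-3/5}\le l\le\lambda^{-1/2}$. Let $0\le s_-\le s$, with $s$ in a compact subset of $(0,\infty)$. We first prove that

$$\mathbb E_t\big[e^{-\lambda^2H(I)/2};\ s_-\le\sigma\le s\text{ on }I\big]\le\exp\Big\{-\lambda l\,\frac{s_-^2+\sigma_t^{*2}}{2s}+o(\lambda l)\Big\}. \tag{13}$$

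We use the completion of squares of linear-quadratic tracking, in which one aims at a forward average of the target; see for instance [3].

Fix $\vartheta\in(0,1)$, and put $\tilde\lambda=\vartheta\lambda$ and $\mu=\tilde\lambda s$. Let $w=f_\mu$ for $g(r)=e^{-r}\mathbb 1_{r>0}$. The function $x+w$ is $C^1$, with derivative $\mu w$. Thus $U=D-w$ satisfies

$$dU=(b(\sigma)-\mu w)\,dr+\sigma\,dZ.$$

Let $\gamma_r=\tanh\{\mu(t+l-r)\}$. Then $\dot\gamma=-\mu(1-\gamma^2)$, $\gamma_{t+l}=0$ and $\int_I(1-\gamma)\le1/\mu$. Itô's formula for $V=\tilde\lambda\gamma U^2/(2s)$ gives

$$\frac{\tilde\lambda^2}2H(I)=V_t+M+\int_I\Big\{\frac{\tilde\lambda^2}2\gamma^2U^2+\frac{\tilde\lambda^2}2w^2+\frac{\tilde\lambda\gamma\sigma^2}{2s}+U\zeta\Big\}dr, \tag{14}$$

where

$$M=\frac{\tilde\lambda}s\int_I\gamma U\sigma\,dZ,\qquad \zeta=\tilde\lambda^2(1-\gamma)w+\frac{\tilde\lambda\gamma\,b(\sigma)}s .$$

We bound the four integrals in (14) on the event in (13). The first is at least $\langle M\rangle/2$, because $\sigma\le s$. By Lemma 1, the second and third add up to at least

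$$\tilde\lambda l\,\frac{\sigma_t^{*2}+s_-^2}{2s}-o(\lambda l).$$

For the fourth, write

$$U\zeta\ge-\frac{\lambda^2-\tilde\lambda^2}2D^2-\frac{\zeta^2}{2(\lambda^2-\tilde\lambda^2)}-|w\zeta| .$$

The function $b$ is bounded on $(0,s]$. The last two terms therefore integrate to $O(\lambda^{0.02}+\lambda^{0.51}l)=o(\lambda l)$. Since $V_t\ge0$,

$$\frac{\lambda^2}2H(I)\ge M+\frac12\langle M\rangle+\vartheta\lambda l\,\frac{s_-^2+\sigma_t^{*2}}{2s}-o(\lambda l),$$

with a deterministic error term. Now $\mathbb E_te^{-M-\langle M\rangle/2}\le1$, and $\vartheta<1$ is arbitrary. This proves (13).

Put $S=1+\max\sigma^*$ and $s_1=4S/\bar\rho$. Choose $s_0\le1$ with $(\min\sigma^*)^2/(4s_0)\ge S$. For $0<\eta'\le s_0/2$, define

$$G=\begin{cases}\{\sup_I\sigma\le2s_0\}&\text{if }\sigma_t<s_0,\\ \{\sup_I|\sigma-\sigma_t|\le\eta'\}&\text{if }s_0\le\sigma_t\le s_1,\\ \{\inf_I\sigma\ge s_1/2\}&\text{if }\sigma_t>s_1.\end{cases}$$

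*The complement of $G$.* Let $\chi$ be smooth and nondecreasing, equal to the identity on $[s_0/2,2s_1]$, and constant near $0$ and near infinity. The Itô process $\chi(\sigma)$ has bounded coefficients, and on $G^c$ it moves by at least $\eta'$. The exponential martingale inequality gives $\mathbb P_t(G^c)\le2e^{-c(\eta')/l}$. This is at most $2e^{-S\lambda l}$ when $l\le\kappa\lambda^{-1/2}$ and $\kappa^2\le c(\eta')/S$.

*Small volatility.* If $\sigma_t<s_0$, then (13) with $s_-=0$ and $s=2s_0$ gives

$$\mathbb E_t[e^{-\lambda^2H(I)/2};G]\le e^{-S\lambda l+o(\lambda l)}.$$

*Large volatility.* If $\sigma_t>s_1$, condition on $B$. On $G$, the process $D$ is then Gaussian, and its covariance dominates that of $\bar\rho s_1/2$ times a Brownian motion. By (17),

$$\mathbb E_t[e^{-\lambda^2H(I)/2};G]\le\sqrt2\,e^{-S\lambda l}.$$

Take $c_0=1/(2s_1)\le1$. Since $\Delta\le1$ and $S\ge\sigma^*+1$, each of these three cases contributes at most $e^{-\lambda J(I)+o(\lambda l)}$ to the left side of (9).

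*Intermediate volatility.* If $s_0\le\sigma_t\le s_1$, use (13) with $s_-=\sigma_t-\eta'$ and $s=\sigma_t+\eta'$. Then

$$\frac{s_-^2+\sigma_t^{*2}}{2s}\ge\sigma_t^*+\frac{(\sigma_t-\sigma_t^*)^2}{2\sigma_t}-C\eta'\ge\sigma_t^*+c_0\Delta_t^2-C\eta' .$$

On $G$ we also have $\sup_I\Delta^2\le\Delta_t^2+2\eta'+o(1)$. A sufficiently small $\eta'$ now yields (9).

To obtain (10), divide $I$ into pieces with lengths in $[\lambda^{-3/5},2\lambda^{-3/5}]$. For any fixed $\eta$, inequality (9) applies to all the pieces once $\lambda$ is large. The Markov property completes the proof. □

**Proof of Lemma 3.** Let $I=[t,t+l]$ with $\lambda^{-1/2}\le l\le2\lambda^{-1/2}$, and let the starting state be as in the lemma. Fix $\eta>0$. We prove that, for large $\lambda$,

$$\mathbb P_t\Big(H(I)\le\frac{J(I)}\lambda,\ |\sigma_{t+l}-\sigma_{t+l}^*|\le\eta,\ |D_{t+l}|\le\lambda^{-1/3}\Big)\ge e^{-\lambda J(I)/2-C\epsilon\lambda l}, \tag{15}$$

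where $C$ depends on neither $\epsilon$ nor $\eta$.

This implies the lemma. Divide $[t,1]$ into intervals of such lengths, and take $\eta\le\frac12\min\sigma^*$. Apply (15) to the first interval, and apply it with $\epsilon=\eta$ to the others. The product of the lower bounds is at least

$$\exp\{-\lambda J_t/2-2C\epsilon\sqrt\lambda-C\eta\lambda(1-t)\},$$

and $\eta$ is arbitrarily small.

*Removing the leverage.* The Brownian motion $Z'=\bar\rho B-\rho W$ is independent of $Z$. Put

$$F(z)=\int_1^z\frac{v}{\xi(v)}\,dv,\qquad R=F(\sigma)-\rho X.$$

Itô's formula gives $dR=\beta(\sigma)\,dr+\bar\rho\sigma\,dZ'$, where $\beta$ is locally bounded. We can therefore steer $X$ and $R$ separately.

*The change of measure.* Put $s=\sigma_t^*$ and

$$\mu=\frac{\lambda(s+2\epsilon)^2}s,\qquad m_r=\frac12\int e^{-|v|}x_{r+v/\mu}\,dv .$$

The functions $m-x$ and $\dot m/\mu$ are the two functions of Lemma 1 with $c_g=1/4$. If $f$ is either of them, then

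$$\sup|f|=O(\lambda^{-0.49}),\qquad \int_If^2=\frac{s^2l}{2\mu}+o(l/\lambda). \tag{16}$$

Fix an open neighbourhood of $\mathcal C$ with compact closure in $(0,\infty)$. Let $\tau$ be the first time at which $\sigma$ leaves it or $|X-m|\ge1$. Define the bounded processes

$$u=\frac{\dot m-\mu(X-m)-b(\sigma)}\sigma,\qquad u'=\frac{\{F(s)-F(\sigma_t)\}/l-\beta(\sigma)}{\bar\rho\sigma}$$

before $\tau$, and set them to zero afterwards. By Girsanov's theorem, there is a measure $\mathbb P'$ under which $\tilde Z=Z-\int u$ and $\tilde Z'=Z'-\int u'$ are independent Brownian motions on $I$. It satisfies

$$\log\frac{d\mathbb P'}{d\mathbb P_t}=\int_Iu\,d\tilde Z+\int_Iu'\,d\tilde Z'+\frac12\int_I(u^2+u'^2).$$

Below, $o_P$ and $O_P$ refer to $\mathbb P'$.

*The controlled path.* Put $N_r=\int_t^{r\wedge\tau}\sigma\,d\tilde Z$ and

$$U_r=e^{-\mu(r-t)}(X_t-m_t)+\int_t^re^{-\mu(r-v)}\,dN_v.$$

Then $X-m=U$ up to time $\tau$, and $U_t=O(\lambda^{-1/3})$. Integration by parts gives

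$$\sup_I|U|\le|U_t|+2\sup_I|N|=o_P(1).$$

Hence $X_r-X_t=o_P(1)$ uniformly for $t\le r\le\tau\wedge(t+l)$. On that interval, the drift of $R$ is the constant $\{F(s)-F(\sigma_t)\}/l$. Therefore, uniformly,

$$F(\sigma_r)=F(\sigma_t)+\{F(s)-F(\sigma_t)\}\frac{r-t}l+o_P(1).$$

It follows that $\mathbb P'(\tau>t+l)\to1$. Moreover, $\sigma$ stays within $o_P(1)$ of the segment joining $\sigma_t$ to $s$, and $\sigma_{t+l}=s+o_P(1)$. Also $\mathbb E'U_{t+l}^2=O(1/\lambda)$. Thus the two terminal conditions in (15) hold with $\mathbb P'$-probability tending to one.

*Distance and cost.* Itô's formula gives

$$2\mu\int_IU^2=U_t^2-U_{t+l}^2+\langle N\rangle_{t+l}+2\int_IU\,dN .$$

Here $U_t^2=o(l)$. Taking expectations shows that $\mathbb E'\int_IU^2=O(l/\lambda)$, so the stochastic integral is $o_P(l)$. Consequently,

$$\int_IU^2=\frac1{2\mu}\int_I\sigma^2+o_P(l/\lambda).$$

For $f$ as in (16), the stochastic Fubini theorem gives

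$$\int_IfU=\frac{\sup|f|}{\mu}\,O_P\big(|U_t|+\sqrt l\big)=O_P(\lambda^{-1.74})=o_P(l/\lambda).$$

Hence both $H(I)$ and $\int_I(\dot m/\mu-U)^2$ are equal to

$$\frac1{2\mu}\int_I(\sigma^2+s^2)+o_P(l/\lambda)\le\Big(\frac{s+\epsilon}{s+2\epsilon}\Big)^2\frac{sl}\lambda+o_P(l/\lambda).$$

Since $J(I)=sl+o(l)$, the whole event in (15) has $\mathbb P'$-probability tending to one.

The same estimate bounds the cost of the first control:

$$\frac12\int_Iu^2\le\frac{\mu(s+\epsilon)^2\,l}{2\min(s,\sigma_t)^2}+o_P(\lambda l)\le\frac{\lambda sl}2+C\epsilon\lambda l+o_P(\lambda l).$$

For the second control, $\int_Iu'^2\le C\epsilon^2/l+Cl\le C\epsilon\lambda l$ when $\lambda$ is large. The stochastic integrals in the log-likelihood are $O_P(\sqrt{\lambda l})$.

With $\mathbb P'$-probability at least $1/2$, the event in (15) therefore holds together with

$$\frac{d\mathbb P'}{d\mathbb P_t}\le e^{\lambda J(I)/2+C\epsilon\lambda l}.$$

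This proves (15), after increasing $C$. □

**Proof of Lemma 4.** On $\mathcal A$, the set of $r\in[t,1]$ with $|D_r|>(2\lambda)^{-1/3}$ has measure at most $(2\lambda)^{2/3}J_t/\lambda=o(J_t)$. Also $r_2-r_1\ge cJ_t$. If $\mathcal A$ holds and $t'$ does not exist, then $\int_t^1\Delta^2\ge c\epsilon^2J_t$. By (10), this event has probability at most

$$\exp\{-\lambda J_t/2-c\,c_0\epsilon^2\lambda J_t+o(\lambda J_t)\}.$$

Next, let $r\in\{r_1,r_2\}$. Consider the event $\{\lambda y_r\le J_r/z\}$ with $z=4/3$, or the event $\{\lambda y_r\ge J_r/z\}$ with $z=2/3$. On $\mathcal A$ we have $H([r,1])\le y_r$. In either case, therefore,

$$\lambda^2H([t,r])+z^2\lambda^2H([r,1])\le\lambda J_t+(z^2-1)\lambda^2y_r\le\lambda J_t+(z-1/z)\lambda J_r .$$

Both intervals have length at least $c\lambda^{-1/2}$. Apply (10) with parameter $\lambda$ on $[t,r]$ and with parameter $z\lambda$ on $[r,1]$. The intersection of $\mathcal A$ with the event under consideration has probability at most

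$$\exp\Big\{-\frac{\lambda J_t}2-\frac{(z-1)^2}{2z}\lambda J_r+o(\lambda J_t)\Big\}.$$

Outside these four events, $\lambda y_r/J_r\in[3/4,3/2]$ at both $r_1$ and $r_2$. The functions $y_r$ and $J_r$ are nonincreasing, and $J_{r_1}/J_{r_2}=5/4$. Hence

$$\lambda y_r/J_r\in[3/5,15/8]\subset[1/2,2]\quad\text{for all }r\in[r_1,r_2].$$

Adding the five bounds proves the lemma. □

## 7. Appendix

### 7.1. Demonstration of Remark 1

The statement about $cx$ is immediate. For the other statement, localization allows us to replace $\sigma$ and $b(\sigma)$ by bounded continuous adapted processes. We set them to zero after time $1$.

Hölder continuity follows from Kolmogorov's criterion. The drift changes $(X_{t+\delta}-X_t)^2/\delta$ by $O(\delta^{0.49})$, so we may discard it. Put

$$\Gamma_t=\delta^{-1}\Big\{(X_{t+\delta}-X_t)^2-\int_t^{t+\delta}\sigma^2\Big\}.$$

For each $t$, the variables $(\Gamma_{t+j\delta})_{j\ge0}$ are martingale differences with bounded moments of all orders. By Burkholder's and Minkowski's inequalities, the average of $\Gamma$ over an interval of length $N\delta$ has $L^q$ norm at most $C_qN^{-1/2}$, for every $q\ge2$.

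Take $\delta=1/j$ and $N=\lceil j^{1/4}\rceil$, and cover $[0,1]$ by consecutive intervals of length $N\delta$. By the Borel–Cantelli lemma, the largest absolute average of $\Gamma$ over these intervals tends to zero almost surely.

An interval of length at least $\frac12\delta^{2/3}$ is a union of such intervals, up to a remainder of length $O(\delta^{3/4})$. The remainder is negligible, because $\Gamma=O(\delta^{-0.02})$. Moreover, $\delta^{-1}\int_t^{t+\delta}\sigma^2-\sigma_t^2\to0$ uniformly on $[0,1-\delta]$. This proves (A3) along $\delta=1/j$.

Finally, replacing $1/j$ by any $\delta\in[1/(j+1),1/j]$ changes an increment by $O(j^{-0.98})$. Its normalized square changes by $o(1)$, uniformly in $t$. □

### 7.2. Classical inequalities

The stochastic calculus used above can be found in [20].

*Exponential martingale inequality.* If $N$ is a continuous local martingale starting from zero and $\langle N\rangle\le v$, then $\mathbb P(\sup|N|\ge z)\le2e^{-z^2/(2v)}$.

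*Gaussian Laplace transform.* Let $D$ be a Gaussian vector in $L^2[0,l]$ with arbitrary mean. Suppose that its covariance operator $\Sigma$ dominates that of $s$ times a Brownian motion. Diagonalization and the Cameron–Martin formula give

$$\mathbb E\exp\Big\{-\frac{\lambda^2}2\int_0^lD^2\Big\}\le\det(\mathrm{Id}+\lambda^2\Sigma)^{-1/2}\le\cosh(\lambda sl)^{-1/2}\le\sqrt2\,e^{-\lambda sl/2}. \tag{17}$$

*Davydov's inequality* [8]. If the σ-fields generated by $U$ and $V$ have strong mixing coefficient $\alpha$, then $|\operatorname{Cov}(U,V)|\le C\alpha^{1/2}(\mathbb EU^4\,\mathbb EV^4)^{1/4}$, with an absolute constant $C$.
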